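\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eps}{\varepsilon}
\newcommand{\tP}{\widetilde P}
\newcommand{\tE}{\widetilde E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\X}{\mathbb X}
\newcommand{\B}{\mathbb B}

\title[Exact information in quantile inequality curves]{Exact information in quantile inequality curves: local asymptotic normality of quantile ratios and application to Weibull distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

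\begin{document}

\begin{abstract}
The empirical quantile Zenga and $D$ curves are collections of ratios of order statistics. We ask how accurately a parameter can be estimated from such a collection by any method. Every collection of ratios of central order statistics, whatever its size and arrangement, is proved to be locally asymptotically normal. For $o(n)$ ratios its Fisher information agrees asymptotically with that of the Brownian bridge approximation, and this threshold is sharp. For the complete curves the approximation fails, and we find the exact limiting information. In the Weibull model it lies strictly between the information available to minimum distance estimators and that of the whole sample. The empirical Zenga curve even allows the distribution to be recovered up to scale, although the population curve does not.
\end{abstract}

\maketitle

\section{Introduction}

The Lorenz curve, the Zenga curve \cite{Zenga} and the $D$ curve \cite{DG} describe inequality through partial means. They therefore need a finite mean and react strongly to a few large incomes. Prendergast and Staudte \cite{PS} used quantiles instead. For a positive random variable with quantile function $Q$ this leads to the curves
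\[
qZ(p;Q)=1-\frac{Q(p/2)}{Q((1+p)/2)},\qquad qD(p;Q)=1-\frac{Q(p/2)}{Q(1-p/2)},\qquad p\in(0,1).
\]
Their empirical versions $qZ_n$ and $qD_n$ use the quantile function of a sample of size $n$. Jokiel-Rokita and Pi\k{a}tek \cite{JP23} studied their Gaussian limits. Pi\k{a}tek \cite{P23} fitted parametric models to them by the minimum distance (MD) method. In his Weibull simulations the mean integrated squared error was up to about five times that of maximum likelihood (ML). This raises the question whether the loss comes from the method of fitting or from the curve itself.

The usual way to treat such a question is to replace the quantiles by their Gaussian limit and to optimise the weights. This goes back to Mosteller \cite{Mos} and Tukey \cite{Tuk}; see \cite{TW} for income shares. By itself it gives optimality only within a class of estimators. Results valid for all estimators are known for a fixed number of quantiles \cite{Lan}, for a fixed number of income classes \cite{JP26}, and for a growing number of widely spaced order statistics \cite{Wei}. In these cases the whole statistic is nearly Gaussian, which is not true of ratios involving neighbouring ranks. It is not even clear that an efficiency bound of the usual form exists. Passing to a statistic can destroy local asymptotic normality (LAN), as rounding the median to a grid of mesh $n^{-1/2}$ shows. Le Cam and Yang \cite{LY88} gave conditions under which LAN is preserved, but we know of no result covering general collections of ratios.

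In this paper we prove the following.
\begin{enumerate}
\item Every collection of ratios of central order statistics is LAN (Theorem \ref{t:lan}). Nothing is assumed about the number of ratios or about which ranks are compared.
\item For $k_n$ such ratios and a smooth score, the information per observation differs from its Gaussian approximation by $O(k_n/n)+o(1)$ (Theorem \ref{t:sparse}). The order $k_n/n$ is attained (Corollary \ref{c:sharp}).
\item The complete curves $qZ_n$ and $qD_n$, extremes included, are LAN separately and jointly. Their information is the value of an explicit variational problem (Theorem \ref{t:curve}). For $qZ_n$ it exceeds the Gaussian value whenever that value falls short of the information of the sample.
\end{enumerate}

Given the ratios, the unobserved part of the sample is a gradient field with hard constraints on an arbitrary graph, and the first result is a central limit theorem for this field. The classical theorems of that kind \cite{NS,GOS} concern lattices and uniformly convex potentials. We use instead a monotonicity theorem of Preston \cite{Pre} and the structure of continua of finite length \cite{AO}. The third result uses a shift that depends on the configuration, a device familiar from \cite{Ric,MP}.

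Section \ref{s:def} defines systems of ratios and their information, and Section \ref{s:prop} proves the general results. The complete curves are treated in Section \ref{s:curves} and the Weibull model in Section \ref{s:weib}. Section \ref{s:concl} contains the conclusions.

\section{Systems of quantile ratios}\label{s:def}

Let $Y_1<\dots<Y_n$ be the ordered logarithms of an i.i.d.\ sample, with law $P$. Denote by $F$ and $f$ the distribution function and density of the logarithm of one observation. We assume throughout that
\begin{itemize}
\item[(A1)] $f=e^{-\psi}$ with $\psi\in C^2(\mathbb R)$.
\end{itemize}
Put $g=\log Q$, $\varphi=f\circ g$ and $V=\psi''\circ g$. Then $g'=1/\varphi$, $\varphi'=-\psi'\circ g$ and $V=-\varphi\varphi''$. Write
\[
u_i=\frac{i-1/2}{n},\quad \varphi_i=\varphi(i/n),\quad S_i=n(Y_{i+1}-Y_i),\quad \eta_n(u_i)=\sqrt n\,(Y_i-g(u_i)),
\]
and interpolate $\eta_n$ linearly. The $S_i$ are called spacings. By the exponential representation of uniform spacings \cite{Pyke}, uniformly on compact subsets of $(0,1)$,
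\begin{equation}\label{e:spac}
S_i=\bigl(1+O_P(n^{-1/2})\bigr)E_i/\varphi_i,\qquad \eta_n\xrightarrow{d}\B/\varphi .
\end{equation}
Here the $E_i$ are independent standard exponential variables and $\B$ is a Brownian bridge.

A \emph{score} is a function $s\in L^2(0,1)$ with integral zero. Let $\Delta_n(s)=n^{-1/2}\sum_i s(F(Y_i))$. Let $\Lambda_n(s)$ be the likelihood ratio of the ordered sample for any densities $f_n$ such that $\sqrt n(\sqrt{f_n}-\sqrt f)\to\frac12(s\circ F)\sqrt f$ in $L^2$. This covers the local alternatives of every model differentiable in quadratic mean. The sequence $\Lambda_n(s)$ is uniformly integrable, $E\Lambda_n(s)\to1$, and
\[
\log\Lambda_n(s)=\Delta_n(s)-\tfrac12\|s\|^2+o_P(1);
\]
see \cite[Chapters 6, 7]{vdV}. We call $s$ \emph{smooth} if $s'$ is continuous with compact support in $(0,1)$. Smooth scores are dense, and for them Taylor's formula gives
\begin{equation}\label{e:lin}
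\Delta_n(s)=\ell(\eta_n)+o_P(1),\qquad \ell(x)=\int\varphi s'x .
\end{equation}

A \emph{system} $G_n$ is a nonrandom set of $k_n$ pairs of ranks. Observing the corresponding ratios means observing
\[
T_n=(Y_j-Y_i)_{(i,j)\in G_n}.
\]
The systems are \emph{central} if all their ranks have $u_i$ in a fixed compact subset of $(0,1)$. Ranks joined by a chain of pairs form a \emph{class}. The \emph{graph} of $G_n$ has the classes as vertices, and for each $S_i$ an edge from the class of $i$ to that of $i+1$. Observing $T_n$ is equivalent to observing the signed sums of spacings around all cycles of this graph. We write $d_n(i,j)$ for the graph distance divided by $n$.

The score of $T_n$ and its Fisher information, normalised by $\sqrt n$ and $n$, are
\[
M_n(s)=E[\Delta_n(s)\mid T_n],\qquad I_n(s)=EM_n(s)^2 .
\]
Up to $o_P(1)$, the likelihood ratio of $T_n$ is $E[\Lambda_n(s)\mid T_n]$. We say that $T_n$ is \emph{LAN} if, for every score $s$,
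\begin{equation}\label{e:lan}
E[\Lambda_n(ts)\mid T_n]=\exp\bigl(tM_n(s)-\tfrac12t^2I_n(s)\bigr)+o_P(1)\quad\text{for all }t\in\mathbb R .
\end{equation}
Asymptotic normality of $M_n(s)$ then follows from Lemma \ref{l:basic}.

To describe the Gaussian approximation, let
\[
\cH=\{h:\varphi h\in H_0^1(0,1)\},\qquad \delta h=-(\varphi h)' .
\]
The map $\delta$ is a bijection of $\cH$ onto the scores, and $\delta h$ is the score of the perturbation $g+th$. For smooth $s$, compactly supported $h\in\cH$ and any $\tilde h\in\cH$, integration by parts gives
\begin{equation}\label{e:parts}
\langle s,\delta\tilde h\rangle=\int\varphi s'\tilde h,\qquad
\langle\delta h,\delta\tilde h\rangle=\int(\varphi^2h'\tilde h'+Vh\tilde h).
\end{equation}
The \emph{Gaussian information} of the system is
\[
J_n(s)=\min\bigl\{\|s-\delta h\|^2:\ h\in\cH,\ h(u_i)=h(u_j)\text{ for all }(i,j)\in G_n\bigr\}.
\]
It is the variance of the projection of $\int s\,d\B$ on the differences of $\B/\varphi$ over $G_n$. Thus $1/J_n(s)$ is the usual variance formula for an optimally weighted MD estimator.

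\section{Properties of the systems}\label{s:prop}

In this section we prove LAN for central systems and compare $I_n$ with $J_n$. The letter $C$ denotes constants that do not depend on $n$ or on the system. We begin with five lemmas.

\begin{lemma}\label{l:basic}
(a) The scores satisfying \eqref{e:lan} form a closed set.

(b) Suppose that $E[\Lambda_n(ts)\mid T_n]=\exp(tN_n-t^2I/2)+o_P(1)$ for all $t$, where $N_n$ is tight and $I$ is a constant. Then $N_n\xrightarrow{d}N(0,I)$, $N_n=M_n(s)+o_P(1)$ and $I_n(s)\to I$. In particular \eqref{e:lan} holds.
\end{lemma}

\begin{proof}
Part (a) follows from the bounds $\limsup E|\Lambda_n(s)-\Lambda_n(\tilde s)|\le\|s-\tilde s\|$ and $E(M_n(s)-M_n(\tilde s))^2\le\|s-\tilde s\|^2$.

In (b), uniform integrability gives $Ee^{tN}=e^{t^2I/2}$ for every weak limit point $N$ of $N_n$. The limit in $n$ of $E|t^{-1}(\Lambda_n(ts)-1)-\Delta_n(s)|$ is a Gaussian expectation which tends to zero with $t$. Conditioning on $T_n$ and letting $t\to0$, we get $N_n-M_n(s)\to0$ in probability. Finally $\Delta_n(s)^2$ is uniformly integrable, hence so is $M_n(s)^2$.
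\end{proof}

The next lemma bounds the effect of observing additional ratios, uniformly over all graphs.

\begin{lemma}\label{l:add}
Suppose that the spacings are independent, with log-concave densities and variances at most $C$. Let $T_n'$ be obtained by adding pairs $(i_r,j_r)$ to $G_n$. Then for any $W=\sqrt n(Y_k-Y_l)$,
\[
E\bigl(E[W\mid T_n']-E[W\mid T_n]\bigr)^2\le\sum_r nE\Var(Y_{j_r}-Y_{i_r}\mid T_n)\le C\sum_r d_n(i_r,j_r).
\]
\end{lemma}

\begin{proof}
The difference $Y_j-Y_i$ is a function of $T_n$ plus $1/n$ times a signed sum of spacings along a shortest path. This gives the second inequality. By orthogonality of martingale increments, it suffices to prove the first for one pair $(i,j)$, lying in different classes.

Given $T_n$, one position $x_e$ per class $e$ remains unknown. Up to a common shift, the positions have density proportional to $\prod_m p_m(x_{[m+1]}-x_{[m]})$, where $[m]$ is the class of $m$ and each $p_m$ is log-concave. This function is log-supermodular. Preston's theorem \cite{Pre} states that a density $f_2$ stochastically dominates $f_1$ if $f_1(x\wedge y)f_2(x\vee y)\ge f_1(x)f_2(y)$ for all $x,y$. Hence the mean $m_e(a,b)$ of $x_e$ given $x_{[i]}=a$ and $x_{[j]}=b$ is nondecreasing in both arguments.

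Also $m_e(a+t,b+t)=m_e(a,b)+t$. Therefore $0\le m_e(0,b+t)-m_e(0,b)\le t$ for $t>0$, wherever both terms are defined. The difference of two such functions is $1$-Lipschitz. So, given $T_n$, the variable $E[W\mid T_n']$ is a $1$-Lipschitz function of $\sqrt n(Y_j-Y_i)$, and its variance is no larger.
\end{proof}

Write $|\cdot|$ for one-dimensional Hausdorff measure, called length. It does not increase under $1$-Lipschitz maps. We need two further facts about compact connected sets, or continua \cite[Theorems 2.9 and 4.4]{AO}. Their length is lower semicontinuous under Hausdorff convergence (Go\l\k{a}b's theorem). A continuum of finite length is the image of a path of twice that length.

\begin{lemma}\label{l:geo}
Let $\X$ be a compact geodesic space with $|\X|<\infty$, let $\mathbb M\subset\X$ be finite and let $\gamma>0$. There are finitely many geodesic segments $L_j$ with $\sum|L_j|\ge|\X|-\gamma$ and the following properties. The closed balls of radius $|L_j|/2$ about their midpoints are disjoint and avoid $\mathbb M$. The sphere of each ball consists of the two ends of $L_j$. These ends can be chosen outside any given countable set.
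\end{lemma}

\begin{proof}
Take a dense sequence of points and join each, by a shortest geodesic, to the union of the segments already constructed. By Go\l\k{a}b's theorem the total length tends to $|\X|$. Shortening finitely many of the segments, we get disjoint closed segments of total length greater than $|\X|-\gamma/4$.

Cut them into pieces of length $2r$. For small $r$ the open balls of radius $r$ about the midpoints are disjoint. Drop the leftover ends and the pieces whose balls meet $\mathbb M$. If $r$ is small, the total length still exceeds $|\X|-\gamma/4$.

For a piece $L$ with ball $U$ put $e=|U\setminus L|$. These numbers sum to less than $\gamma/4$. The radii $t<r$ whose sphere contains a point outside $L$ form a set of measure at most $e$. If $e\ge r$, discard the piece. Otherwise shrink the ball to an admissible radius that exceeds, or is arbitrarily close to, $r-e$. The total length lost can be kept below $3\gamma/4$.
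\end{proof}

Now let $G_n$ be central, and fix $K=[\eps,1-\eps]$ containing the $u_i$ of all its ranks. Let $i_0,\dots,i_1$ be the ranks with $u_i\in K$. In this section $\eta_n$ is regarded as an element of $C(K)$, constant outside $[u_{i_0},u_{i_1}]$. We introduce an auxiliary law $\tP$. Under $\tP$ the variables $\eta_n(\eps),S_{i_0},\dots,S_{i_1-1}$ are independent, the first is standard normal, and $S_i$ is exponential with rate $\varphi_i$. Given them, the other order statistics have the same law as under $P$. Put
\[
\bar\eta_n=\tE[\eta_n\mid T_n],\qquad \xi_n=\eta_n-\bar\eta_n,\qquad \Sigma_n(u,u')=\tE\,\xi_n(u)\xi_n(u').
\]

\begin{lemma}\label{l:clt}
Under $\tP$ the processes $\bar\eta_n$ are tight in $C(K)$. Every subsequence has a further one along which $\Sigma_n$ converges uniformly to some $\Sigma$, and the conditional law of $\xi_n$ given $T_n$ converges weakly, in probability, to the law of a centred Gaussian process $\xi$ with covariance $\Sigma$.
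\end{lemma}

\begin{proof}
We have $\tE|\eta_n(u)-\eta_n(u')|^4\le C|u-u'|^2$. By Jensen's inequality the same holds for $\bar\eta_n$ and $\xi_n$. This gives tightness and a subsequence with $\Sigma_n\to\Sigma$. Mark finitely many points of $K$, including $\eps$, and the ranks nearest to them. Let $W$ be the vector of increments of $\eta_n$ between the marked ranks. Since $\eta_n(\eps)$ is independent of the spacings, it remains to show that $W-\tE[W\mid T_n]$ is conditionally asymptotically normal with nonrandom covariance.

\emph{Step 1: cutting the limit space.} By the Arzel\`a--Ascoli theorem we may assume that
\[
e_n:=\max_{i,j}|d_n(i,j)-d(u_i,u_j)|+1/n\to0
\]
for a pseudometric $d(u,u')\le|u-u'|$ on $K$. Let $\pi:K\to\X$ be the quotient map. The space $\X$ is compact and has midpoints, so it is geodesic, and $|\X|\le1$. All but countably many of its points have a preimage of Lebesgue measure zero.

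Fix $\gamma>0$ and apply Lemma \ref{l:geo}, avoiding these exceptional points, with $\mathbb M$ the image of the marked points. Let $U_1,\dots,U_q$ be the open balls. The remainder $\X_0=\X\setminus\bigcup U_j$ has length at most $\gamma$. It has finitely many components, since for $q\ge1$ each of its points is joined within $\X_0$ to an end of some $L_j$.

Let $p_j$ be one end of $L_j$. For all levels $t\in(0,|L_j|)$ outside a set of measure at most $|U_j\setminus L_j|$, the set $\{x\in U_j:d(p_j,x)=t\}$ is a single nonexceptional point of $L_j$. Given $\alpha>0$, divide $(0,|L_j|)$ into equal cells of length at most $\alpha/2$, and choose such a level in every cell that has one. Call the resulting points, and the ends of the $L_j$, \emph{cut points}.

The cut points divide each $U_j$ into a series of open \emph{blocks} with two boundary points. Let $l_b$ be the distance between the boundary points of block $b$. If $l_b>\alpha$, then cells with no admissible level cover at least a third of its levels. Hence these \emph{long} blocks have $\sum l_b\le3\gamma$. We let $\alpha=\alpha_n\to0$ so slowly that the statements of Step 2, proved for fixed $\alpha$, remain true.

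\emph{Step 2: cutting the graph.} For each cut point take a rank whose image is within $1/n$ of it. The ranks within $d_n$-distance $4e_n$ of this rank form the \emph{hub} of the cut point. A hub is connected in the graph. It contains $o(n)$ ranks, because the preimage of the cut point is a closed null set. Enlarge $T_n$ to $T_n'$ by observing
\begin{enumerate}
\item[(i)] all spacings inside hubs, so that each hub becomes one class;
\item[(ii)] the difference between the two hubs of each long block;
\item[(iii)] the differences between all hubs and marked ranks belonging to the same component of $\X_0$.
\end{enumerate}
For (iii) it suffices to use consecutive points along a path covering the component. The added pairs thus have total $d_n$-length at most $5\gamma+o(1)$, and Lemma \ref{l:add} gives
\begin{equation}\label{e:cost}
\tE\bigl\|\tE[W\mid T_n']-\tE[W\mid T_n]\bigr\|^2\le C\gamma+o(1).
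\end{equation}

Ranks linked by a spacing or by a pair of $G_n$ have images at distance at most $e_n$. The image of a rank outside the hubs is farther than $e_n$ from every cut point. For large $n$ the graph therefore splits into edge-disjoint parts meeting only at hubs. There is one part for each block, attached to its two hubs. There is one for each component of $\X_0$, which after (iii) is attached at a single vertex.

The hubs of a block $b$ are joined within its part by a path of at most $2nl_b$ edges. Indeed, start near the midpoint of its segment and take a shortest path to each hub. Such a path has $d_n$-length $l_b/2+o(1)$, so it cannot visit the other hub. Let $W_b$ be $n^{-1/2}$ times the signed sum of spacings along the joining path, directed away from $p_j$, and put $W^{(j)}=\sum_{b\subset U_j}W_b$.

Let $\mathcal F_n$ be generated by the observations (i) and by the cycle sums inside the separate parts, together with $W_b$ for the long blocks. Every cycle decomposes into cycles inside parts and passages through blocks. Hence $T_n'$ is equivalent to $\mathcal F_n$ together with the cycle sums of $(W^{(j)})$ in a fixed finite graph. Its vertices are the components of $\X_0$ and its edges are the $U_j$. By (iii), $W$ is a fixed linear function of $(W^{(j)})$ plus a function of $T_n'$.

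\emph{Step 3: the normal limit.} Different parts involve independent spacings. So the variables $\zeta_b=W_b-\tE[W_b\mid\mathcal F_n]$ are conditionally independent given $\mathcal F_n$, and their conditional variances are independent. They vanish for long blocks, and otherwise $\tE\zeta_b^4\le Cl_b^2$. Thus $\sum_b\tE\zeta_b^4\le C\alpha_n\to0$.

Put $\zeta^{(j)}=\sum_{b\subset U_j}\zeta_b$ and pass to a subsequence with $\Var\zeta^{(j)}\to v_j$. By Chebyshev's inequality and Lyapunov's theorem, the law of $\zeta^{(j)}$ given $\mathcal F_n$ tends to $N(0,v_j)$ in probability. If $v_j=0$, add $W^{(j)}$ to $\mathcal F_n$ and to $T_n'$. By the first inequality of Lemma \ref{l:add}, \eqref{e:cost} still holds.

The other conditional laws are log-concave, being linear images of sections of a log-concave density. Log-concave densities converging weakly to a density converge in total variation \cite[Proposition 2]{CS}. So the joint conditional law tends to a fixed Gaussian law in total variation, and we may condition further on the finitely many cycle sums. Since fourth moments are bounded, means converge as well. It follows that $W-\tE[W\mid T_n']$, given $T_n'$, tends in law to a centred Gaussian vector with nonrandom covariance.

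By \eqref{e:cost}, the law of $W-\tE[W\mid T_n]$ given $T_n$ is within $C\sqrt\gamma+o(1)$ of this Gaussian law, in expected bounded Lipschitz distance. The same bound holds for the unconditional covariances. As $\gamma$ is arbitrary, and the argument applies within any subsequence, the lemma follows.
\end{proof}

\begin{lemma}\label{l:dens}
The laws $P$ and $\tP$ are mutually contiguous, and
\[
dP/d\tP=c_n\exp\bigl(-\tfrac12\cA(\eta_n,\eta_n)+o_P(1)\bigr).
\]
Here the constants $c_n$ are bounded away from $0$ and $\infty$, and
\[
\cA(x,y)=\int_KVxy+\Bigl[\Bigl(\frac{\varphi^2}{\eps}-\varphi\varphi'-1\Bigr)xy\Bigr](\eps)+\Bigl[\Bigl(\frac{\varphi^2}{\eps}+\varphi\varphi'\Bigr)xy\Bigr](1-\eps).
\]
\end{lemma}

\begin{proof}
Under $P$ the density of $(Y_{i_0},\dots,Y_{i_1})$ is proportional to
\[
F(y_{i_0})^{i_0-1}(1-F(y_{i_1}))^{n-i_1}\prod_{i=i_0}^{i_1}e^{-\psi(y_i)}.
\]
Expand its logarithm at $y_i=g(u_i)$, on a set where $\|\eta_n\|_\infty$ is bounded. Since
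\begin{equation}\label{e:psi}
-\psi'(g(u_i))=n(\varphi_i-\varphi_{i-1})+O(1/n),
\end{equation}
summation by parts turns the linear terms of the product into $-\sum\varphi_iS_i$, a constant and two boundary terms. The boundary terms cancel the linear terms of the first two factors up to $o(1)$. After division by the density of $\tP$, the quadratic terms give $-\cA/2$. The norm $\|\eta_n\|_\infty$ is tight under both laws, which gives the bounds on $c_n$ and contiguity.
\end{proof}

We can now prove the main general result.

\begin{theorem}\label{t:lan}
Under (A1), the statistic $T_n$ of every sequence of central systems is LAN.
\end{theorem}

\begin{proof}
By Lemma \ref{l:basic}(a) we may take $s$ smooth. Enlarge $K$ to contain the support of $s'$. It suffices to work along a subsequence given by Lemma \ref{l:clt}. Put $\Pi_n=dP/d\tP$ and
\[
\Psi_t(x)=E\exp\bigl(t\ell(x+\xi)-\tfrac12\cA(x+\xi,x+\xi)\bigr).
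\]
Since $\tE\Pi_n=1$, Fatou's lemma shows that $\Psi_0(x)<\infty$ for some $x$. By symmetry of $\xi$, the variable $e^{-\cA(\xi,\xi)/2}$ is then integrable. Tilting the law of $\xi$ by it gives a centred Gaussian process $\xi^*$. Put
\[
h=E[\xi^*\ell(\xi^*)],\qquad \nu=\ell-\cA(h,\cdot).
\]
The Gaussian Laplace transform shows that $\Psi_t$ is finite and continuous, with
\[
\Psi_t(x)/\Psi_0(x)=\exp\bigl(t\nu(x)+\tfrac12t^2\ell(h)\bigr).
\]

By contiguity, $\Lambda_n(ts)\Pi_n$ is uniformly integrable under $\tP$. Truncate it and apply \eqref{e:lin} and Lemmas \ref{l:clt} and \ref{l:dens}. The truncated versions of $\Psi_t$ converge uniformly on compact sets by Dini's theorem, so
\[
\tE[\Lambda_n(ts)\Pi_n\mid T_n]=c_ne^{-t^2\|s\|^2/2}\,\Psi_t(\bar\eta_n)+o_P(1).
\]
By Bayes' formula, $E[\Lambda_n(ts)\mid T_n]$ is this quantity divided by its value at $t=0$. Hence Lemma \ref{l:basic}(b) applies with $N_n=\nu(\bar\eta_n)$, which proves the theorem.

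We record what it gives along the subsequence:
\begin{equation}\label{e:form}
I_n(s)\to\|s\|^2-\ell(h),\qquad h(u)=\int\Sigma(u,u')\,\nu(du').
\end{equation}
Here $\nu$ is regarded as a signed measure, and the second identity is Gaussian integration by parts.
\end{proof}

\begin{theorem}\label{t:sparse}
Assume (A1) and let the systems be central. For every smooth score $s$,
\[
|I_n(s)-J_n(s)|\le Ck_n/n+o(1),
\]
where $C$ depends only on $f$, $s$ and $K$. If $k_n=o(n)$, then $I_n(s)-J_n(s)\to0$ for every score $s$.
\end{theorem}

\begin{proof}
The second claim follows from the first by density. Keep the notation and subsequence of the previous proof. Under $\tP$, the process $\eta_n$ tends to a Gaussian process $\eta^0$ with independent increments of variance $\int\varphi^{-2}$. By Lemma \ref{l:dens}, tilting $\eta^0$ by $e^{-\cA/2}$ gives $\B/\varphi$.

Let $\Sigma_n^0$ be the conditional covariance of $\eta^0$ given its differences over $G_n$. In this Gaussian model the calculation leading to \eqref{e:form} is exact:
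\[
J_n(s)=\|s\|^2-\ell(h_n),\qquad h_n=\int\Sigma_n^0(\cdot,u')\,\nu_n(du'),\qquad \nu_n=\ell-\cA(h_n,\cdot).
\]
In both models the law of $\B/\varphi$ is a mixture of translates of the tilted residual process. The variance of that process is therefore at most that of $\B/\varphi$. So $h$ and $h_n$ are bounded by $C$, and $\nu$ and $\nu_n$ have total variation at most $C$. By symmetry of $\cA$,
\[
\ell(h_n)-\ell(h)=\nu(h_n)-\nu_n(h)=\iint(\Sigma_n^0-\Sigma)\,d\nu\,d\nu_n .
\]
It remains to show that $\sup|\Sigma_n^0-\Sigma_n|\le Ck_n/n+o(1)$. By polarisation it suffices to compare the expected conditional variances $r$ and $r^0$ of an increment $W$ of $\eta_n$ and of $\eta^0$, uniformly in its end ranks. Linear prediction gives $r\le r^0+o(1)$.

For the opposite bound, cut the range of ranks at the ranks in $G_n$, at the ends of $W$ and at multiples of $\lfloor\sqrt n\rfloor$. This gives at most $2k_n+O(\sqrt n)$ groups of spacings. Both $T_n$ and $W$ depend only on the group sums. Let group $j$ have $m_j$ spacings and largest rate $a_j$. An exponential variable of rate at most $a_j$ is distributed as one of rate $a_j$ plus an independent remainder. Reveal these remainders and all groups with $m_j\le2$. This can only decrease $r$.

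The unknowns are now independent gamma variables with shapes $m_j\ge3$ and rates $a_j$. Their location scores $\varrho_j$ have variances $a_j^2/(m_j-2)$. If translating them by a vector $w$ leaves the observations unchanged, then $\sum w_j\varrho_j$ has conditional mean zero. Its covariance with $W$ is the change $W(w)$ of $W$ under this translation. By the Cauchy--Schwarz inequality,
\[
r\ge\sup_w\frac{W(w)^2}{\sum_jw_j^2a_j^2/(m_j-2)} .
\]
The supremum is the conditional variance of $W$ for Gaussian group sums with variances $(m_j-2)^+/a_j^2$. Up to a factor $1+o(1)$, this is the model $\eta^0$ with two increments revealed in each group (all of them if $m_j\le2$). Lemma \ref{l:add}, applied to $\eta^0$, gives $r\ge r^0-Ck_n/n-o(1)$.
\end{proof}

\begin{remark}\label{r:eff}
Suppose that the information matrices of $T_n$ in a parametric model converge to a nonsingular $I$. By the convolution and local minimax theorems \cite[Chapter 8]{vdV}, LAN makes $I^{-1}$ the efficiency bound for all estimators based on $T_n$. If this holds at every parameter value and some function of $T_n$ is $\sqrt n$-consistent, then Le Cam's one-step estimator attains the bound \cite[Chapter 6]{LY00}. By Theorem \ref{t:sparse}, the MD variance formula is this bound whenever $k_n=o(n)$.
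\end{remark}

The following function describes what one layer of parallel edges leaves unknown. For independent exponential variables $A,B$ with rates $a,b$ put
\[
v(a,b)=E\Var(A\mid A+B),\qquad v(a,0)=v(0,a)=a^{-2}.
\]
Given $A+B=z$, the density of $A$ on $(0,z)$ is proportional to $e^{-\lambda x}$, where $\lambda=a-b$. Its mean is
\[
\mu(\lambda,z)=\frac1\lambda-\frac z{e^{\lambda z}-1},\qquad \mu(0,z)=\frac z2 .
\]

\begin{lemma}\label{l:v}
We have $(a+b)^{-2}\le v(a,b)\le(a^2+b^2)^{-1}$. For $a,b>0$ the upper bound is attained only if $a=b$.
\end{lemma}

\begin{proof}
Let $a,b>0$. The upper bound is the error of the best linear predictor, and $\mu$ is affine in $z$ only for $\lambda=0$. For $w(x)=\min(x,z-x)$, conditional integration by parts gives
\[
E[(A-\mu)(\lambda w-w')(A)]=Ew(A)=\frac1{a+b},\qquad E(\lambda w-w')(A)^2=Ew'(A)^2=1 .
\]
The Cauchy--Schwarz inequality gives the lower bound.
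\end{proof}

This yields a combinatorial test for a system to lose nothing.

\begin{corollary}\label{c:diam}
Let the ranks of $G_n$ have $u_i\in K_0$, a compact subinterval of $(0,1)$. Let $I_n^{\rm all}$ be the information in all ratios between ranks with $u_i\in K_0$. Then $I_n^{\rm all}(s)-I_n(s)\to0$ for every $s$ if and only if $\max_{u_i,u_j\in K_0}d_n(i,j)\to0$.
\end{corollary}

\begin{proof}
If the maximum tends to zero, then $\xi$ is constant on $K_0$ by Lemma \ref{l:add}. The two systems then have the same $\Sigma$, and \eqref{e:form} applies.

Conversely, suppose that two ranks are at graph distance $L\ge cn$ along a subsequence, with $c>0$. Reveal all differences between ranks equally far from the first one. Apart from loops, the graph becomes a chain of layers of parallel edges. Let layer $t$ have $n_t$ edges. Under $\tP$ let $A$ and $B$ be its smallest spacings in the two directions, with rates $a_t$ and $b_t$. We observe $A+B$ and the excesses of the spacings over these minima. By lack of memory the excesses are independent of $(A,B)$. The expected conditional variance of the increment of $\eta_n$ is therefore at least
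\[
\frac1n\sum_{t\le L}v(a_t,b_t)\ge\frac1{Cn}\sum_{t\le L}n_t^{-2}\ge\frac{L^3}{Cn^3}.
\]
So $\xi$, and hence $\xi^*$, is not constant on $K_0$. Choose a smooth $s$ such that $\varphi s'$ is supported inside $K_0$, has integral zero, and $\Var\ell(\xi^*)>0$. Then $I_n^{\rm all}(s)\to\|s\|^2>\lim I_n(s)$ by \eqref{e:form}.
\end{proof}

\section{The complete $qZ$ and $qD$ curves}\label{s:curves}

Let $n=2m$. As in MD estimation, the curves are regarded as elements of $L^2(0,1)$, so their values at jump points are ignored. Then $qZ_n$ is equivalent to $(Y_{m+i}-Y_i)_{i\le m}$ and $qD_n$ to $(Y_{n+1-i}-Y_i)_{i\le m}$. These systems contain the extremes, and we add a tail condition:
\begin{itemize}
\item[(A2)] $\int_0^1\varphi'^2<\infty$ and $\sup_u u(1-u)|\varphi'(u)|/\varphi(u)<\infty$.
\end{itemize}
The first part says that the scale parameter has finite information. It gives $1\in\cH$, and $\delta1$ is the scale score. The second part is the condition of Cs\"org\H{o} and R\'ev\'esz \cite{CR}, and it holds whenever $f$ is log-concave. The Weibull, gamma, lognormal, Dagum and Singh--Maddala distributions all have log-concave $f$ and satisfy (A1) and (A2).

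We treat the cases $\star=Z$, $D$ and $ZD$ together, the last meaning that both curves are observed. The classes are $\{\tau(u_i):\tau\in\cT\}$, where $\cT$ is the following set of maps on $(0,l)$:
\[
\begin{array}{c|c|l}
\star&l&\cT\\\hline
Z&1/2&u,\ \ 1/2+u\\
D&1/2&u,\ \ 1-u\\
ZD&1/4&u,\ \ 1/2+u,\ \ 1/2-u,\ \ 1-u
\end{array}
\]
Let $\cH_\star=\{h\in\cH:h\circ\tau=h\text{ on }(0,l)\text{ for all }\tau\in\cT\}$. These are the perturbations of $g$ which leave the population curve unchanged. Let $a(u)$ and $b(u)$ be the sums of $\varphi(\tau(u))$ over the increasing and the decreasing maps, respectively, and put
\[
\rho=\frac1{v(a,b)}-\sum_{\tau\in\cT}(\varphi\circ\tau)^2 .
\]
For the Zenga curve, $\rho(u)=2\varphi(u)\varphi(u+1/2)$. By Lemma \ref{l:v},
\begin{equation}\label{e:rho}
0\le\rho\le(\#\cT-1)\sum_\tau(\varphi\circ\tau)^2 ,
\end{equation}
and $\rho(u)>0$ unless $\star=D$ and $\varphi(u)=\varphi(1-u)$.

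\begin{theorem}\label{t:curve}
Assume (A1) and (A2). In each of the three cases the statistic $T_n$ is LAN, and for every score $s$,
\begin{equation}\label{e:main}
I_n(s)\to I_\star(s):=\min_{h\in\cH_\star}\Bigl\{\|s-\delta h\|^2+\int_0^l\rho\,h'^2\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a dense set of scores.} On $\cH_\star$ put
\[
\cE(h,\tilde h)=\langle\delta h,\delta\tilde h\rangle+\int_0^l\rho h'\tilde h'.
\]
With $w=\varphi h$ we have $\varphi h'=w'-w\varphi'/\varphi$. By (A2) and Hardy's inequality, $\|\varphi h'\|\le C\|\delta h\|$. So by \eqref{e:rho} the form $\cE$ is equivalent to $\|\delta h\|^2$, and the minimum in \eqref{e:main} is attained at a unique point.

Call $h\in\cH_\star$ \emph{simple} if $h=0$ near $0$ and $h'$ restricted to $(0,l)$ belongs to $C_c^\infty(0,l)$. A simple function has compact support. For $\star=Z$, continuity at $1/2$ forces $\int_0^lh'=0$.

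Simple functions and constants span a dense subspace of $\cH_\star$. Indeed, for $\star\ne D$ first subtract $h(1/2)$. Multiply by invariant cutoffs vanishing near $0$ and $1$, and also near $1/2$ if $\star\ne D$. By Hardy's inequality the products converge. Then approximate the derivative on $(0,l)$ in $L^2$, keeping its integral zero if $\star=Z$.

For simple $h$ let $c=h'/v(a,b)$ on $(0,l)$ and $c=0$ elsewhere. Let $\omega$ be infinitely differentiable, compactly supported in $\bigcup_\tau\tau((0,l))$, and such that $\sum_\tau\omega\circ\tau=0$. Define a smooth score by
\begin{equation}\label{e:s}
\varphi s'=Vh-c'+\omega .
\end{equation}
By \eqref{e:parts}, $\langle s,\delta\tilde h\rangle=\cE(h,\tilde h)$ for all $\tilde h\in\cH_\star$. Thus $h$ is the minimiser in \eqref{e:main}, and
\begin{equation}\label{e:val}
I_\star(s)=\|s\|^2-\cE(h,h),\qquad \cE(h,h)=\int_0^1Vh^2+\int_0^lc^2v(a,b).
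\end{equation}

These scores and $\delta1$ span a dense subspace. For suppose that $\delta\tilde h$ is orthogonal to all of them. Taking $h=0$ shows that $\tilde h\in\cH_\star$. Then $\tilde h$ is $\cE$-orthogonal to the simple functions and the constants, so it vanishes. Adding a multiple of $\delta1$ to $s$ amounts to rescaling the observations, and changes neither the law of $T_n$ nor $I_\star(s)$. By Lemma \ref{l:basic} it therefore suffices to treat the scores \eqref{e:s}.

\emph{Step 2: a transformation preserving the curves.} Consider the indices $i$ with $i/n$ in a fixed compact subinterval of $(0,l)$ containing the support of $c$. Put $c_i=c(i/n)$ and $\lambda_i=(a-b)(i/n)$. Call the spacing with index $n\tau(i/n)$ \emph{forward} or \emph{backward} according as $\tau$ increases or decreases. Let $A_i$ and $B_i$ be the smallest forward and backward spacings. The sum $z_i=A_i+B_i$ and the excesses over these minima are functions of $T_n$.

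Put $\mu_i=\mu(\lambda_i,z_i)$ and let
\[
\kappa_i(x)=\int_0^x(\mu_i-y)e^{\lambda_i(x-y)}\,dy
\]
be the Stein kernel of the truncated exponential law. It satisfies
\begin{equation}\label{e:stein}
\lambda_i\kappa_i(x)-\kappa_i'(x)=x-\mu_i,\qquad \kappa_i(0)=\kappa_i(z_i)=0 .
\end{equation}
Its derivative decreases from $\mu_i$ to $\mu_i-z_i$, so $|\kappa_i'|\le z_i$. For $\star=Z$ read $z_i=\infty$, $\mu_i=1/\lambda_i$ and $\kappa_i(x)=x/\lambda_i$, with no condition at $z_i$.

Let $x_i^\pm$ be the value at time $\pm n^{-1/2}$ of the solution of $\dot x=c_i\kappa_i(x)$ with $x(0)=A_i$. This flow maps $(0,z_i)$ onto itself. Define $\Phi^\pm$ by adding $x_i^\pm-A_i$ to each forward spacing and subtracting it from each backward one. All other spacings and $Y_1$ are kept. The maps $\Phi^\pm$ are mutually inverse bijections of the set of ordered samples, with Jacobians $\prod_i\partial x_i^\pm/\partial A_i$. For $\star=D$ and $ZD$ they preserve $T_n$. The case $Z$ needs a small correction, made at the end of this step.

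Write $(\Phi^\pm Y)_j=Y_j+H_j^\pm/\sqrt n$. If the spacings are replaced by $E_j/\varphi_j$, then $A_i-\mu_i$ has mean zero. By \eqref{e:stein} and integration by parts, $\kappa_i(A_i)$ then has mean $v(a,b)(i/n)$. These variables are continuous functions of the spacings with polynomial growth, so \eqref{e:spac} and the law of large numbers give
\[
\max_j|H_j^\pm\mp h(u_j)|\xrightarrow{P}0,\qquad \frac1n\sum_ic_i^2\kappa_i(A_i)\xrightarrow{P}\int_0^lc^2v(a,b).
\]
Moreover $\mu(\lambda,\cdot)$ is $1$-Lipschitz, so $n^{-1/2}\sum c_i(A_i-\mu_i)=O_P(1)$.

Let $p_n$ be the density of $Y$, and let $\cK_n^\pm$ be $p_n(\Phi^\pm Y)/p_n(Y)$ times the Jacobian of $\Phi^\pm$. Only central ranks are moved. Taylor's formula, \eqref{e:psi} and summation by parts give
\begin{equation}\label{e:K}
-\log\cK_n^\pm=\sum_i\Bigl[\lambda_i(x_i^\pm-A_i)-\log\frac{\partial x_i^\pm}{\partial A_i}\Bigr]\pm\int Vh\eta_n+\frac12\int Vh^2+o_P(1).
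\end{equation}
By \eqref{e:stein} the bracket equals
\[
\int_0^{\pm n^{-1/2}}c_i(x(t)-\mu_i)\,dt=\pm\frac{c_i(A_i-\mu_i)}{\sqrt n}+\frac{c_i^2\kappa_i(A_i)}{2n}+O(n^{-3/2}),
\]
where the implied constant is a polynomial in the spacings concerned. Hence
\begin{equation}\label{e:R}
-\log\cK_n^\pm=\pm R_n+\tfrac12\cE(h,h)+o_P(1),\qquad R_n=\int Vh\eta_n+\frac1{\sqrt n}\sum_ic_i(A_i-\mu_i),
\end{equation}
and $R_n$ is tight.

For $\star=Z$ we multiply all $x_i^\pm$ by $e^\vartheta=\sum A_i/\sum x_i^\pm$. The changes of the spacings then sum to zero in each half of the sample. So the corrected maps preserve $T_n$ and move only central ranks, and they are still mutually inverse. Since $\vartheta$ is homogeneous of degree zero in $(A_i)$, the Jacobian gains one factor $e^\vartheta$ for each $i$. By \eqref{e:spac},
\[
\frac1n\sum_i c_iA_i/\lambda_i=\int_0^lh'+O_P(n^{-1/2})=O_P(n^{-1/2}),
\]
so $\vartheta=O_P(1/n)$. The correction changes the $H_j^\pm$ uniformly by $o_P(1)$. It changes the sum in \eqref{e:K} by $\vartheta\sum(\lambda_iA_i-1)+o_P(1)=o_P(1)$. Thus \eqref{e:R} holds for the corrected maps.

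\emph{Step 3: the likelihood ratio.} By \eqref{e:lin}, \eqref{e:s} and integration by parts, $\Delta_n(s)=R_n+N_n+o_P(1)$, where
\begin{equation}\label{e:N}
N_n=\int\omega\eta_n+\frac1{\sqrt n}\sum_ic_i\bigl(S_i-A_i+\mu_i-1/\varphi_i\bigr).
\end{equation}
This is a tight sequence of functions of $T_n$. By \eqref{e:val} and \eqref{e:R},
\[
\Lambda_n(s)=\cK_n^-\exp\bigl(N_n-\tfrac12I_\star(s)\bigr)+o_P(1).
\]

Now $\cK_n^-$ is the density of the law of $\Phi^+Y$ with respect to $P$. As $\Phi^+$ preserves $T_n$, we get $E[\cK_n^-\mid T_n]=1$. Since $\cK_n^-\circ\Phi^+=1/\cK_n^+$, we have $E[\cK_n^-;\cK_n^->x]=P(\cK_n^+<1/x)$. By \eqref{e:R}, $\cK_n^-$ is therefore uniformly integrable. We may thus take conditional expectations on the events $\{N_n\le x\}$, and obtain
\[
E[\Lambda_n(s)\mid T_n]=\exp\bigl(N_n-\tfrac12I_\star(s)\bigr)+o_P(1).
\]
Replace $(h,\omega)$ by $(th,t\omega)$ and apply Lemma \ref{l:basic}(b).
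\end{proof}

The Gaussian information of the curve, and the information of the whole sample when the scale is unknown, are
\[
J_\star(s)=\min_{h\in\cH_\star}\|s-\delta h\|^2,\qquad I_{ML}(s)=\min_{t\in\mathbb R}\|s-t\,\delta1\|^2 .
\]
They are given by \eqref{e:main} with $\rho$ replaced by $0$ and by $\infty$.

\begin{remark}\label{r:md}
Suppose that a regular estimator is, to first order, a weighted integral of the curve, as in the MD theory of \cite{P23}. Its influence function is then orthogonal to $\delta\cH_\star$ and has inner product $1$ with $s$. Its asymptotic variance is therefore at least $1/J_\star(s)$, whatever the weights.
\end{remark}

\begin{corollary}\label{c:comp}
Suppose that $\rho>0$ almost everywhere, which always holds for $Z$ and $ZD$.
\begin{enumerate}
\item[(a)] Either $J_\star(s)=I_\star(s)=I_{ML}(s)$ or $J_\star(s)<I_\star(s)<I_{ML}(s)$.
\item[(b)] If $f$ is log-concave, then $I_{ML}(s)-I_\star(s)\ge\bigl(I_{ML}(s)-J_\star(s)\bigr)/\#\cT$.
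\end{enumerate}
\end{corollary}

\begin{proof}
(a) If the minimiser for $J_\star$ is constant, all three values agree. Suppose it is not. Equality $I_\star=J_\star$ would force $\int\rho h'^2=0$ at this minimiser, which is impossible. Equality $I_\star=I_{ML}$ would make a constant the minimiser in \eqref{e:main}. The derivative of the penalty vanishes at a constant, so the same constant would be the minimiser for $J_\star$.

(b) We may assume $s\perp\delta1$. Then $I_{ML}(s)-I_\star(s)=\sup_h\{2\langle s,\delta h\rangle-\cE(h,h)\}$, and the same holds for $J_\star$ with $\|\delta h\|^2$ in place of $\cE$. Since $V\ge0$, \eqref{e:parts} and density give $\|\varphi h'\|\le\|\delta h\|$. By \eqref{e:rho}, $\cE(h,h)\le\#\cT\,\|\delta h\|^2$, and the claim follows.
\end{proof}

So for log-concave $f$, an estimator based on one curve can recover at most half of the information lost by the best curve fitting. We next show that Theorem \ref{t:sparse} is sharp.

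\begin{corollary}\label{c:sharp}
There are a smooth score $s_0$ and $c_0>0$ with the following property. For every small $\alpha>0$, some central subsystems of $qZ_n$ have $k_n\le3\alpha n$, $J_n(s_0)=0$ and $\liminf I_n(s_0)\ge c_0\alpha$.
\end{corollary}

\begin{proof}
Take a simple $h_0\ne0$ in $\cH_Z$ and put $s_0=\delta h_0$. Then $J_n(s_0)=0$ for every subsystem. Let $h'$ consist on $(0,1/2)$ of two opposite bumps of height $1$ and width $\alpha$, centred at fixed points where $h_0'$ has the corresponding signs. Define $s$ by \eqref{e:s} with $\omega=0$. Then $\|s\|^2\le C\alpha$.

The statistic \eqref{e:N} is a function of a central subsystem $T_n'$ with at most $3\alpha n$ pairs. By Lemma \ref{l:basic}(b) and uniform integrability, $E[\Delta_n(s)\mid T_n']-E[\Delta_n(s)\mid qZ_n]\to0$ in $L^2$. The covariance of this variable $E[\Delta_n(s)\mid T_n']$ with $\Delta_n(s_0)$ therefore tends to the bilinear form of $I_Z$, that is, to
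\[
\langle s_0,s-\delta h\rangle=\int_0^{1/2}\rho h_0'h'\ge\alpha/C.
\]
Its variance is at most $C\alpha$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

The population curves do not determine $Q$ up to scale, even jointly. For simple $h\in\cH_{ZD}$ and small $t$, the function $Qe^{th}$ is a quantile function with the same two curves. Yet by Corollary \ref{c:comp}(a), $I_Z(s)>0$ unless $s$ is a multiple of the scale score. The missing information can be read from the turning points of the empirical curve. Let $r_i=Y_{m+i}-Y_i$ be the successive values of $-\log(1-qZ_n)$, and put $w_i=r_i-r_{i+1}$.

\begin{theorem}\label{t:rec}
Under (A1), for $0<u<u'<1/2$,
\[
\sum_{nu\le i<nu'}\bigl(w_i^++|w_i|\,\mathbf 1\{w_iw_{i+1}<0\}\bigr)=\log\frac{Q(u')}{Q(u)}+O_P(n^{-1/2}).
\]
Consequently every ratio of two quantiles other than the median can be estimated from $qZ_n$ at rate $n^{-1/2}$, with no parametric model.
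\end{theorem}

\begin{proof}
We have $nw_i=S_i-S_{m+i}$. Replace each $S_j$ by $E_j/\varphi_j$. When the relative errors in \eqref{e:spac} are at most $Cn^{-1/2}$, the sign of $w_i$ can change only if $E_i/E_{m+i}$ lies in a nonrandom interval of length $O(n^{-1/2})$. So the replacement changes the sum by $O_P(n^{-1/2})$.

The new terms are $1$-dependent, with variances $O(n^{-2})$. With $a=\varphi_i$ and $b=\varphi_{m+i}$, the mean of the $i$th term is
\[
\frac1n\Bigl(\frac b{a(a+b)}+\frac b{(a+b)^2}+\frac a{(a+b)^2}\Bigr)+O(n^{-2})=\frac1{n\varphi_i}+O(n^{-2}).
\]
As $g'=1/\varphi$, the first claim follows. The curve itself estimates $Q(u+1/2)/Q(u)$ at the same rate, which gives the second.
\end{proof}

\begin{remark}
For odd $n$ the jumps of the numerator and denominator of $1-qZ_n$ alternate. Each jump then reveals one spacing, and the curve determines the sample up to scale. Even $n$ is thus the case in which the Zenga curve can lose information.
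\end{remark}

\section{Weibull distribution}\label{s:weib}

For the Weibull distribution with shape $\beta$ and scale $\sigma$, put $z=-\log(1-u)$. Then $Q(u)=\sigma z^{1/\beta}$, $\varphi=\beta ze^{-z}$ and $\delta1=\beta(z-1)$. The score for $\log\beta$, made orthogonal to $\delta1$, is
\[
s_W=1+(1-z)(\log z+\gamma_E-1),\qquad \|s_W\|^2=\pi^2/6,
\]
where $\gamma_E$ is Euler's constant. Multiplying $\varphi$ by a constant only rescales $h$ in \eqref{e:main}. So the numbers $I_\star=I_\star(s_W)$ and $J_\star=J_\star(s_W)$ do not depend on the parameters.

\begin{corollary}\label{c:weib}
Let $n$ be even. For $\star=Z$, $D$ and $ZD$,
\[
J_\star<I_\star<\pi^2/6 .
\]
The least asymptotic variance of a regular estimator of $\beta$ based on the corresponding curves is $\beta^2/I_\star$, and it is attained. For $\star=Z$ it is approached arbitrarily closely by estimators of the form
\begin{equation}\label{e:est}
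\frac1{\hat\beta}=\frac1n\sum_{i\le m}\omega_1(u_i)\,r_i+\sum_{i<m}\omega_2(i/n)\,(r_i-r_{i+1})^+,
\end{equation}
with weights $\omega_1,\omega_2$ that do not depend on the parameters.
\end{corollary}

\begin{proof}
The function $\varphi$ is analytic and not symmetric about $1/2$, so $\rho>0$ almost everywhere. By \eqref{e:parts}, the equality $J_\star=\pi^2/6$ would force $\sum_\tau(\varphi s_W')\circ\tau=0$ on $(0,l)$. But
\[
\varphi s_W'=\beta\bigl(1-z(\log z+\gamma_E)\bigr)
\]
tends to $-\infty$ at $u=1$ and is bounded outside any neighbourhood of that point. Corollary \ref{c:comp}(a) gives the strict inequalities. A single central ratio estimates $\beta$ at rate $n^{-1/2}$, so Remark \ref{r:eff} gives the bound and its attainment.

For the last claim take $\beta=1$ and a score $s$ of the form \eqref{e:s} that is close to $s_W$ modulo $\delta1$. Here $S_i-A_i=n(r_i-r_{i+1})^+$. So \eqref{e:N} reads $N_n=\sqrt n(\Theta_n-\theta)+o_P(1)$, where $\Theta_n$ has the form of the right side of \eqref{e:est} and $\theta$ is a constant. Changing the shape from $1$ to $\beta$ divides $\Theta_n$ by $\beta$ in law. Le Cam's third lemma then gives $-\theta=I_Z(s,s_W)$, the bilinear form of $I_Z$. Hence $\hat\beta=\theta/\Theta_n$ has asymptotic variance $\beta^2I_Z(s)/I_Z(s,s_W)^2$. This tends to $\beta^2/I_Z$ as $s$ approaches $s_W$.
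\end{proof}

By the delta method the same strict ordering holds for the plug-in estimators of the curves and of the areas under them. The outcome depends on the model. For the lognormal and log-logistic distributions, both $\varphi$ and the shape score are symmetric about $1/2$. Every $\delta h$ with $h\in\cH_D$ is then antisymmetric, so $J_D=I_{ML}$ and the $qD$ curve loses nothing.

\section{Conclusions}\label{s:concl}

Any collection of ratios of central order statistics is locally asymptotically normal. Its information is given by the Brownian bridge approximation when there are $o(n)$ ratios, and in general not beyond that. It retains all the scale-free information in its range of ranks exactly when its graph has diameter $o(n)$ on that range.

The gap between MD and ML estimators observed in \cite{P23} has two unavoidable parts in the Weibull model. One belongs to curve fitting. For $qZ_n$ it can be removed by using the weighted variation of the curve, as in \eqref{e:est}. The other belongs to the step curves themselves, and for even $n$ no estimator based on them, separately or jointly, can remove it. The general theorems leave open arbitrary systems containing extreme ranks, which were treated here only for the complete $qZ$ and $qD$ curves.

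\end{document}
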